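# COP: Ordering Delayed Evaluations for Caches of Unknown Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

COP is a planner for tuning tools that, like UDO, may postpone each configuration evaluation by $\delta$ iterations. It fixes one evaluation order without knowing how much storage is available for caching. We determine what this ignorance costs, compared to the best offline schedule for the actual capacity. The answer depends on what is cached. For whole database copies, a spanning tree order is within a factor of 9 for all capacities at once. This also gives a deterministic $9k$-competitive algorithm for $k$-server with equal-length time windows on every metric. For individual indexes, the best possible factor is $\Theta(\sqrt\delta)$ if their sizes are equal and $\Theta(\delta)$ if they are arbitrary. A loss of $\delta^{1/2-\varepsilon}$ persists with constantly many equal-size indexes per configuration and a polynomially larger cache.

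## 1 Introduction

We present *COP*, the *Capacity-Oblivious Planner*. COP decides when, and in which order, to evaluate the configurations that a database tuner requests. It addresses a question left open by the design of UDO, the tuner of Wang, Trummer, and Basu [23].

Building indexes is a major expense in tuning. UDO reduces it by letting each request wait for a fixed number of iterations, so that similar configurations can be evaluated consecutively. Its planner optimizes this order for a single database instance. One of the baselines in [23] takes another route: it neither delays nor reorders, but caches copies of the database. That cache has up to 100 slots in most experiments and ten when the data grows.

It is natural to combine the two ideas. However, the best order depends on the capacity of the cache, and the capacity depends on the data and the machine. Hence, we ask: *is there one evaluation order that is near-optimal for every capacity?*

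We consider two kinds of caches. A **Copy Cache** stores whole database instances. An **Index Pool** keeps spare indexes within one instance and hides those that the current configuration does not use. The table shows the best factor achievable for all capacities simultaneously, given delay $\delta$.

| Cache | Lower bound | Achieved by COP |
|---|---|---|
| Copies, any metric cost | $1$ | $9$ |
| Pool, equal index sizes | $(\lfloor\sqrt{\delta+1}\rfloor-1)/4$ | $2\sqrt\delta+5$ |
| Pool, arbitrary index sizes | $(\delta-2)/16$ | $4\delta+8$ |

COP is deterministic and online. The lower bounds hold even for randomized planners that know all future requests. Our contributions are as follows.

- We show that delay and copy caching can be optimized separately at constant loss. As a consequence, $k$-server with equal-length time windows has the same competitive ratio as $k$-server, up to a factor of 9, on every metric. The earlier bounds that we know for general metrics allow arbitrary windows but grow with the number of points [2, 10, 22].
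- We determine the price of not knowing the capacity of an index pool, up to constant factors. It was known that some computations have no schedule suiting all memory systems [3]. We give matching upper and lower bounds for independent tasks.
- We show that the exponent $1/2$ is robust to small configurations and extra capacity. A polynomial loss arises already with two indexes per configuration.

Section 2 defines the model and Section 3 outlines the planner. Section 4 describes how it orders a batch. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 discusses related work.

## 2 Formal Model

We write $[n]=\{1,\dots,n\}$ and fix an integer delay $\delta\ge1$.

**Definition 2.1.** A **Request Sequence** $\sigma=(c_1,\dots,c_T)$ submits configuration $c_t$ in iteration $t$. A **Schedule** evaluates each request $t$ in one of the iterations $t,\dots,t+\delta$. It may evaluate several requests per iteration, in an order of its choice. The resulting permutation $\pi$ of $\sigma$ is its **Evaluation Order**. A **Planner** maps request sequences to schedules. It is online if its decisions do not depend on future requests.

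**Definition 2.2.** A **Copy Cache** of capacity $k$ has $k$ slots, each holding one configuration, with given initial contents. Changing a slot from $x$ to $y$ costs $d(x,y)$, where $d$ is a metric. A request can be evaluated when some slot holds it.

**Definition 2.3.** For an **Index Pool**, configurations are sets of indexes. Each index has a positive size, which is also its build cost, and $w(S)$ denotes the total size of a set $S$. A pool of capacity $m$ is an initially empty set $P$ with $w(P)\le m$. Changing $P$ to $P'$ costs $w(P'\setminus P)$. A request $c$ can be evaluated when $c\subseteq P$. We assume that each request fits into the pool. *Equal sizes* means that every index has size one.

**Example 2.4.** UDO itself works with one slot. It estimates the cost of changing $x$ to $y$ as $w(y\setminus x)$, where the size of an index is the cardinality of its table. This cost is asymmetric. However, it equals $d(x,y)+(w(y)-w(x))/2$ for the metric $d(x,y)=w(x\triangle y)/2$. Our bound for copy caches covers it as well.

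For either cache, let $\mathrm{cost}_m(\pi)$ be the minimum cost of evaluating the requests in order $\pi$ with capacity $m$. Let $\mathrm{OPT}_m(\sigma)$ be the minimum of this quantity over all schedules. Both quantities assume optimal cache management, so comparing them isolates the effect of the order.

**Definition 2.5.** Consider a planner that knows $\delta$, the configuration space, and its costs, but nothing about the capacity or contents of the cache. It has **Ratio** $\rho$ if, for every space and every capacity $m$, there is a constant $\beta$ such that its order $\pi$ satisfies
$$\mathbb E[\mathrm{cost}_m(\pi)]\le\rho\cdot\mathrm{OPT}_m(\sigma)+\beta\qquad\text{for all }\sigma .$$

The ratios of COP hold with $\beta=0$. If a learner generates requests adaptively, they apply to the sequence that it actually generates.

**Definition 2.6.** The **Footprint** of a collection of requests is the set of indexes they contain. The **Warm Cost** $e_m(\pi)$ is the minimum cost of order $\pi$ on a pool of capacity $m$ whose initial content can be chosen for free.

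By the triangle inequality, deleting requests from an order never increases its cost. Also, the cost of a concatenation is at least the sum of the warm costs of its parts.

## 3 Planner Overview

COP divides time into **Blocks** of $\delta+1$ iterations. The requests submitted in block $i$ form the **Batch** $B_i$. COP evaluates them in the last iteration of that block, which meets all deadlines. This is essentially UDO's threshold rule for picking configurations. The difference lies in how a batch is ordered.

```
Algorithm 1: COP
for each block i = 1, 2, ...
    B <- requests submitted in block i
    // None of the three cases uses the capacity
    copy cache:             evaluate B in tree order      (Section 4.1)
    pool, equal sizes:      evaluate B in balanced order  (Section 4.2)
    pool, arbitrary sizes:  evaluate B in arrival order
```

The analysis uses only the following property of blocks.

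$$\text{Every schedule evaluates all of } B_i \text{ during blocks } i \text{ and } i+1. \tag{1}$$

## 4 Ordering Configurations

We first consider a single batch $B$.

### 4.1 Ordering for Copy Caches

UDO's integer program finds a shortest path through the batch. For general metrics, such an order can be poor when there are several slots.

**Example 4.1.** Let $\delta=2n$ with $n\ge 2$. Take points $p_1,\dots,p_n$ with $d(p_i,p_j)=|i-j|$. Add points $f_0,\dots,f_n$ at distance $n^2$ from each $p_j$ and $2n^2$ from each other. Every order of the form $f,p,f,\dots,p,f$ is a shortest path. Choose one that visits $p_1,p_n,p_2,p_{n-1},\dots$ in this sequence.

Suppose $n+2$ slots initially hold $f_0,\dots,f_n$ and $p_1$. Visiting the $p_j$ from left to right costs $n-1$. The chosen order costs at least $n(n-1)/2$, since moving a slot away from any $f_i$ costs even more. It loses a factor of $\delta/4$.

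Instead, COP computes a minimum spanning tree $T$ of $B$ by Kruskal's algorithm and roots it arbitrarily. The **Tree Order** is a depth-first preorder of $T$. It takes $O(\delta^2\log\delta)$ time to compute. The next lemma shows that this order suits every placement of the slots.

**Lemma 4.2.** *Let $\pi$ be the tree order of $B$ and let $\emptyset\ne Y\subseteq B$. Let $F$ be a spanning forest of $B$ with exactly one member of $Y$ per component, and let $d(F)$ be its weight. Then $B$ has a partition into sets $B_y$, $y\in Y$, with the following property. The closed walks that start at $y$, visit $B_y$ in order $\pi$, and return to $y$ have total length at most $4d(F)$.*

*Proof.* Run Kruskal's algorithm again, scanning the edges in the same sequence, but with the members of $Y$ merged at the outset. This yields a minimum-weight forest $F'$ with one member of $Y$ per component, so $d(F')\le d(F)$. If an edge was rejected in the first run, its endpoints are connected by earlier edges, and the second run rejects it too. Hence $F'\subseteq T$.

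Let $B_y$ be the component of $y$ in $F'$. Route each leg of its walk along $T$. The route stays inside the component, because the component is a subtree of $T$.

Fix an edge of the component. The vertices below it in $T$ are consecutive in $\pi$. So the legs between successive members of $B_y$ cross it at most twice in total. The first and the last leg cross it at most once each. ∎

### 4.2 Ordering for Index Pools

Assume equal sizes and let $U$ be the footprint of $B$. If $m\ge|U|$, every order has warm cost zero. Otherwise, we call $h=|U|-m$ the **Deficit**. It satisfies $1\le h\le|U|-\max_{c\in B}|c|$. Write $E(\pi,h)=e_{|U|-h}(\pi)$ and $E^*(h)=\min_\pi E(\pi,h)$.

**Lemma 4.3.** *For every order $\pi$ of $B$, the warm cost $E(\pi,h)$ is attained by pools that are subsets of $U$ of size exactly $m$. Moreover, $E(\pi,h)/h$ is nondecreasing in $h$ and lies between $1$ and $\delta$.*

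*Proof.* Let $\pi=(c_1,\dots,c_n)$, where $n\le\delta+1$. Take optimal pools $P_1,\dots,P_n$, which we may assume to be subsets of $U$. Extend $P_1$ to an $m$-subset $P'_1$ of $U$. Inductively, choose an $m$-set $P'_{t+1}$ with
$$P_{t+1}\subseteq P'_{t+1}\subseteq P'_t\cup P_{t+1}.$$
Then $P'_{t+1}\setminus P'_t\subseteq P_{t+1}\setminus P_t$, which proves the first claim.

A *track* is a sequence $z_1,\dots,z_n$ with $z_t\in U\setminus c_t$. Its cost is the number of positions $t$ with $z_t\neq z_{t+1}$. Two tracks are disjoint if they differ at every position. We claim that $E(\pi,h)$ is the minimum total cost of $h$ pairwise disjoint tracks.

- Given such tracks, the unoccupied indexes at each position form a valid pool. An index is built only when a track leaves it.
- Given the pools $P'_t$, place $h$ tracks on the sets $U\setminus P'_t$. Leave a track in place when possible, and match the others to the newly dropped indexes. This uses one move per build.

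Each index of $U$ occurs in some request, so every track costs at least $1$. It costs at most $n-1\le\delta$. Finally, for $h'<h$, keeping the $h'$ cheapest of $h$ optimal tracks gives $E(\pi,h')\le (h'/h)E(\pi,h)$. ∎

Let $h^*$ be the largest deficit with $E^*(h^*)\le\sqrt\delta\,h^*$. The **Balanced Order** is an order that is optimal for deficit $h^*$. If no such deficit exists, it is arbitrary. COP finds it by exhaustive search over the orders of the batch. We do not claim polynomial running time in $\delta$ for this step.

**Lemma 4.4.** *The balanced order $\pi$ satisfies $E(\pi,h)\le\sqrt\delta\,E^*(h)$ for every deficit $h$.*

*Proof.* For $h\le h^*$, Lemma 4.3 gives $E(\pi,h)\le\sqrt\delta\,h\le\sqrt\delta\,E^*(h)$. For all other deficits, $E^*(h)>\sqrt\delta\,h$, while $E(\pi,h)\le\delta h$. ∎

## 5 Theoretical Analysis

We now compare COP to schedules that need not respect batches. Fix a capacity and an optimal schedule with optimal cache management. Let $\ell_i$ be the cost that this solution incurs in block $i$, and let $\lambda_i=\ell_i+\ell_{i+1}$. Then
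$$\sum_i\ell_i=\mathrm{OPT},\qquad\sum_i\lambda_i\le2\,\mathrm{OPT}.$$

Let $X_i$ be its cache content at the end of block $i$, with $X_0$ the initial content. In each proof, we serve COP's order of $B_i$ starting from $X_{i-1}$ and ending in $X_i$.

### 5.1 Ratio for Copy Caches

**Theorem 5.1 (Copy Caches).** *For every metric, every capacity $k$, and all initial contents, COP's order satisfies $\mathrm{cost}_k(\pi)\le9\,\mathrm{OPT}_k(\sigma)$.*

*Proof.* Assign each request to the slot on which the optimal solution evaluates it. The *mileage* of the request is the total distance that this slot has moved by then. Let $a^j_i$ be the distance moved by slot $j$ up to the end of block $i$. By (1), requests of $B_i$ assigned to $j$ have mileage in $[a^j_{i-1},a^j_{i+1}]$.

Fix $i$ and consider the slots that are assigned a request of $B_i$. For such a slot $j$, let $\mu_j$ and $\nu_j$ be the smallest and largest mileage of these requests. Let $y_j$ be one with mileage $\mu_j$. Linking the requests of each slot by increasing mileage gives a forest of weight at most $\sum_j(\nu_j-\mu_j)$. Apply Lemma 4.2 to this forest and $Y=\{y_j\}$.

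Starting from $X_{i-1}$, move each of these slots to its $y_j$, at cost at most $\mu_j-a^j_{i-1}$. Perform the closed walks of Lemma 4.2, interleaved so that $B_i$ is evaluated in tree order. Return to $X_{i-1}$ and then move to $X_i$. The cost is at most
$$\sum_j\Big(2(\mu_j-a^j_{i-1})+4(\nu_j-\mu_j)\Big)+\ell_i\;\le\;4\sum_j(\nu_j-a^j_{i-1})+\ell_i\;\le\;4\lambda_i+\ell_i .$$
Summing over $i$ proves the theorem. ∎

The same bound holds for the asymmetric cost of Example 2.4, if slots start without indexes. The asymmetric cost of any solution is then its $d$-cost plus half the total size of its final contents. The construction above applies to any reference solution and preserves its final contents. It therefore leaves this nonnegative term unchanged.

The theorem also yields fully online algorithms. In *$k$-server with equal-length time windows*, requests arrive at arbitrary real times $t>0$. Each must be visited by one of $k$ servers during $[t,t+\delta]$, and movement is instantaneous.

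**Corollary 5.2 (Equal-Length Windows).** *Fix a metric and $k$. If the optimal competitive ratio of $k$-server is $\rho$, then that of $k$-server with equal-length time windows lies in $[\rho,9\rho]$. This holds for deterministic algorithms, and for randomized algorithms against oblivious adversaries.*

*Proof.* Use the blocks $((i-1)\delta,i\delta]$. Serving each batch at the end of its block is feasible, and (1) holds. So Theorem 5.1 applies. Feed COP's order to a $k$-server algorithm. The order does not depend on that algorithm's random choices, so the two ratios multiply. Conversely, requests that arrive more than $\delta$ apart form an ordinary $k$-server instance. ∎

The work function algorithm is $k$-competitive on every metric [7], improving the earlier bound of $2k-1$ [13]. So we obtain a deterministic ratio of $9k$. No deterministic ratio below $k$ is possible on a metric with more than $k$ points [15].

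A recent preprint [18] announces a randomized $O(\log^2(k+1))$-competitive $k$-server algorithm for every metric. By Corollary 5.2, that bound carries over, as does the $\Omega(\log^2k)$ lower bound known for some metrics [4].

### 5.2 Ratio for Index Pools

**Lemma 5.3.** *Assume equal sizes and fix $m$. Suppose that each batch is evaluated in an order whose warm cost is at most $\gamma$ times the minimum for that batch. Then $\mathrm{cost}_m(\pi)\le(2\gamma+5)\,\mathrm{OPT}_m(\sigma)$.*

*Proof.* Let $U_i$ be the footprint of $B_i$. By (1), $|U_i\setminus X_{i-1}|\le\lambda_i$, and some order of $B_i$ has warm cost at most $\lambda_i$.

Start from $X_{i-1}$. If $|U_i|\le m$, build the missing indexes of $U_i$, dropping as few other indexes as possible. Otherwise, take an optimal warm solution for the given order that uses $m$-subsets of $U_i$ (Lemma 4.3). Move to its first pool and follow it.

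In both cases, the cost is at most $(1+\gamma)\lambda_i$. The final pool $Q$ satisfies $Q\subseteq X_{i-1}\cup U_i$ and $|Q|\ge|X_{i-1}|$. Returning to $X_{i-1}$ therefore costs
$$|X_{i-1}\setminus Q|\le|Q\setminus X_{i-1}|\le\lambda_i .$$
Moving on to $X_i$ costs at most $\ell_i$. Summing $(2+\gamma)\lambda_i+\ell_i$ over $i$ proves the claim. ∎

**Theorem 5.4 (Index Pools).** *COP has ratio $2\sqrt\delta+5$ for equal sizes and ratio $4\delta+8$ for arbitrary sizes.*

*Proof.* The first bound follows from Lemmas 4.4 and 5.3.

For the second, let $v_i$ be the total size that the optimal solution builds or drops in block $i$. As the pool starts empty, $\sum_iv_i\le2\,\mathrm{OPT}$. Going from $X_{i-1}$ to $X_i$, evaluate each request of $B_i$ on the pool that the optimal solution uses for it. This takes at most $\delta+2$ transitions. By (1), each costs at most $v_i+v_{i+1}$. ∎

For equal sizes, a planner that knows $m$ can take $\gamma=1$ in Lemma 5.3 and is within a factor of 7. The growth in $\delta$ that we establish next is therefore caused by the unknown capacity.

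## 6 Lower Bounds

All results in this section concern index pools. They apply to randomized planners that see the entire request sequence in advance.

### 6.1 Setup

It suffices to find one batch on which several capacities conflict.

**Lemma 6.1.** *Let $R$ be a list of $N\le\delta+1$ configurations. Let $m_1,\dots,m_J$ be capacities, let $A_1,\dots,A_J>0$, and let $\alpha\ge1$. Assume the following.*

1. *For each $j$, some order of $R$ can be repeated cyclically with capacity $m_j$, at cost at most $A_j$ per cycle.*
2. *Every order $\pi$ of $R$ satisfies $\frac1J\sum_j e_{\alpha m_j}(\pi)/A_j\ge\rho$.*

*Then no planner has ratio below $\rho$, even if its order runs on a pool $\alpha$ times as large as that of the optimum.*

*Proof.* Fix $c^*\in R$. A round has $2(\delta+1)$ iterations. It submits $R$ and then repeats $c^*$. Let $\sigma$ consist of $n$ rounds.

For capacity $m_j$, evaluate $R$ in the $N$-th iteration of each round, using the cyclic order rotated to end with $c^*$. Evaluate the repetitions of $c^*$ immediately. This shows $\mathrm{OPT}_{m_j}(\sigma)\le nA_j+m_j$.

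Every schedule evaluates each copy of $R$ within its own round. After deleting the repetitions, its order $\pi$ is a concatenation of $n$ orders of $R$. Thus
$$\frac1J\sum_j\mathbb E[\mathrm{cost}_{\alpha m_j}(\pi)]/A_j\ge n\rho .$$
Ratio $\rho'$ would bound the left side by $n\rho'+O(1)$. Let $n\to\infty$. ∎

### 6.2 Matching Bounds

**Theorem 6.2 (Equal Sizes).** *Every planner has ratio at least $(a-1)/4$, where $a=\lfloor\sqrt{\delta+1}\rfloor$.*

*Proof.* Assume $a\ge2$. Take a set $G$ of $a^2$ indexes, split into groups $G_1,\dots,G_a$ of size $a$. Take further indexes $z_1,\dots,z_a$. The request in row $i$ and column $j$ is
$$c_{ij}=(G\setminus G_i)\cup\{z_j\},\qquad i,j\in[a].$$

Capacity $m_1=a^2-a+1$ holds exactly one request. Going row by row costs at most $A_1=2a^2$ per cycle. Capacity $m_2=a^2+1$ holds $G$ and one $z_j$. Going column by column costs $A_2=a$ per cycle.

Split an arbitrary order $\pi$ into $s$ maximal runs of requests from the same row. With capacity $m_1$, each change of row builds a group. Hence $e_{m_1}(\pi)\ge(s-1)a$.

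Now consider a run of length $b$ that is not the last one. Together with the next request, it uses all of $G$ and at least $b$ of the $z_j$. With capacity $m_2$, at least $b-1$ builds occur between its first request and the first request of the next run. The last run has length at most $a$. Hence $e_{m_2}(\pi)\ge a^2-a-(s-1)$, and
$$\frac{e_{m_1}(\pi)}{A_1}+\frac{e_{m_2}(\pi)}{A_2}\;\ge\;\frac{(s-1)+e_{m_2}(\pi)}{2a}\;\ge\;\frac{a-1}{2}.$$
Apply Lemma 6.1 with $J=2$ and $\alpha=1$. ∎

The next construction uses sizes that vary over an exponential range.

**Theorem 6.3 (Arbitrary Sizes).** *Every planner has ratio at least $(\delta-2)/16$.*

*Proof.* Assume $\delta\ge3$. Let $n=2^p\ge4$ be the largest power of two with $n\le\delta+1$. Let $\varphi_1,\dots,\varphi_{n-1}$ be the nonzero linear forms on $\mathbb F_2^p$. Level $j$ consists of two indexes, $(j,0)$ and $(j,1)$, each of size $n^j$. For each $x\in\mathbb F_2^p$, we request $\{(j,\varphi_j(x)):j\in[n-1]\}$.

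Let $m_j$ be the total size of all indexes minus $n^j$. Sorting the requests by $\varphi_j$ costs $A_j=2n^j$ per cycle. The levels below $j$ have total size less than $n^j$. So every pool of capacity $m_j$ misses an index of level at least $j$.

Fix an order $\pi$. Let $f_j$ count the changes of $\varphi_j$ among its first $n/2$ requests. We claim that $e_{m_j}(\pi)\ge f_jn^j$.

- Suppose an index of level above $j$ is missing at one of these requests. It belongs to $n/2$ requests, so a later one needs it. Building it costs at least $n^{j+1}\ge f_jn^j$.
- Otherwise, each of the first $n/2$ pools holds exactly one index of level $j$. Every change of $\varphi_j$ then forces a build.

Two distinct vectors differ in exactly $n/2$ forms, so $\sum_jf_j=(n/2-1)(n/2)$. The average of $e_{m_j}(\pi)/A_j$ is therefore at least $(n-2)/8\ge(\delta-2)/16$. Apply Lemma 6.1. ∎

### 6.3 Scenario Variants

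The instance of Theorem 6.2 has large configurations and becomes trivial if the pool is doubled. We now show that the exponent $1/2$ depends on neither feature. From here on, sizes are equal. We use the segment argument of Hong and Kung [11].

**Lemma 6.4.** *Suppose each request has at most $r$ indexes and $M\ge2r$. Then every order $\pi$ can be cut into at most $1+2e_M(\pi)/M$ consecutive segments, each with a footprint of size at most $2M$.*

*Proof.* Cut greedily. Every segment but the last uses more than $2M-r$ indexes. It therefore requires more than $M-r\ge M/2$ builds after its first request. ∎

**Theorem 6.5 (Few Indexes, Larger Pool).** *Fix an integer $L\ge7$. With $8L^2$ indexes per configuration, every planner has ratio $\Omega(\delta^{1/2-3/L})$, even if its pool is larger than that of the optimum by a factor of $\Theta(\delta^{1/(4L^2)})$. The hidden constants depend only on $L$.*

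*Proof.* **Construction.** Let $q=\lfloor(\delta+1)^{1/(2L^2)}\rfloor$, and take $\delta$ large enough that $q\ge256$. Set
$$r=8L^2,\qquad b=q^L,\qquad a=b^L,\qquad K=q^{2L+1},\qquad\alpha=\lfloor\sqrt q/2\rfloor .$$
There is one request for each row $x\in[a]$ and column $y\in[b]^L$. Their number is $N=a^2=q^{r/4}\le\delta+1$.

For each $s\in[r]$, draw a label $g_s(x)\in[q^{L+1}]$ for every row. Also draw a label $h_s(y_1\cdots y_i)\in[q]$ for every nonempty column prefix. All labels are independent and uniform. Define
$$c(x,y)=\big\{\big(s,\;g_s(x),\;h_s(y_1),\;h_s(y_1y_2),\;\dots,\;h_s(y_1\cdots y_L)\big):s\in[r]\big\}.$$

For $j\le L$, a *$j$-strip* consists of all requests whose column has a given prefix of length $j$. It meets each row in $a/b^j$ requests.

For $j\in[L+1]$, let $m_j=rq^{2L+1-j}$. A $j$-strip uses at most $m_j$ indexes, and a row uses at most $m_{L+1}$. Loading one strip or one row at a time satisfies the first condition of Lemma 6.1 with
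$$A_j=b^{\min(j,L)}\,m_j .$$

**Sets with small footprints.** We claim that some choice of labels has the following property for all $j\in[L+1]$:

> Every set of requests that uses at most $\sqrt q\,m_j$ indexes is covered by at most $K$ rows and at most $K$ $j$-strips. For $j=L+1$, the rows alone suffice.

Call a set *$j$-scattered* if its members lie in distinct rows and, when $j\le L$, in distinct $j$-strips. Any set is covered by the rows and strips of a maximal $j$-scattered subset. So it suffices to show that every $j$-scattered set of size $K$ uses more than $\sqrt q\,m_j$ indexes.

Fix such a set. From each of its indexes, delete the labels of prefixes shorter than $j$. This cannot increase the number of distinct indexes. The remaining $rK$ label vectors are independent and uniform on a set of size $Q=q^{2L+2-j}\le K$.

Suppose the footprint has size at most $\sqrt q\,m_j=rQ/\sqrt q$. Then there are sets $Z_1,\dots,Z_r$, of total size at most $rQ/\sqrt q$, such that $Z_s$ contains all $K$ vectors belonging to $s$. For fixed sets $Z_s$, the AM–GM inequality bounds the probability of this event by
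$$\prod_s(|Z_s|/Q)^K\le q^{-rK/2}.$$
A union bound over $j$, the scattered set, and the sets $Z_s$ bounds the failure probability by
$$(L+1)\,N^K\,2^{rQ}\,q^{-rK/2}\le(L+1)\,(2q^{-1/4})^{rK}<1 .$$
This proves the claim. Fix such labels.

**Counting requests.** Fix an order $\pi$ and let
$$\theta=\max\Big\{1,\;\max_j e_{\alpha m_j}(\pi)/A_j\Big\}.$$
For each level $j\in[L+1]$, Lemma 6.4 cuts $\pi$ into $s_j\le3\theta b^j$ segments. Each uses at most $2\alpha m_j\le\sqrt q\,m_j$ indexes. Fix a cover of each segment as in the claim.

Call a request *row-covered at level $j$* if its row belongs to the cover of its level-$j$ segment. Every request is row-covered at level $L+1$. So each request is of at least one of the following kinds.

- It is row-covered at level 1. There are at most $s_1Ka$ such requests.
- For some $j\le L$, it is row-covered at level $j+1$ but not at level $j$. Overlay the two segmentations, which gives at most $s_j+s_{j+1}$ pieces. Within one piece, such a request lies in one of $K$ rows and in one of $K$ $j$-strips. Each piece thus contains at most $K^2a/b^j$ of them.

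Adding up,
$$a^2\le s_1Ka+\sum_{j=1}^L(s_j+s_{j+1})\frac{K^2a}{b^j}\le6(L+1)\,\theta\,bK^2a .$$
Hence
$$\theta\ge\frac{q^{L^2-5L-2}}{6(L+1)}=\Omega(\delta^{1/2-3/L}).$$
For large $\delta$ this exceeds one, so $\theta=e_{\alpha m_j}(\pi)/A_j$ for some $j$. Lemma 6.1 now applies, with a further loss of a factor $L+1$. ∎

UDO typically limits an episode to four heavy parameter changes, which motivates a look at very small configurations. With one index per configuration, grouping equal requests minimizes warm cost for all capacities. Lemma 5.3 then gives ratio 7. Two indexes already rule out a constant ratio.

**Theorem 6.6 (Two Indexes).** *With two indexes per configuration, every planner has ratio $\Omega(\delta^{1/27})$.*

*Proof.* **Construction.** Let $a=\lfloor((\delta+1)/8)^{1/27}\rfloor$ be large. Choose a prime $q\in[a^9,2a^9]$. Any three of the directions $(1,i,i^2)\in\mathbb F_q^3$, $i\in[a]$, are linearly independent. The indexes are the $aq^2$ affine lines with these directions.

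Select each point of $\mathbb F_q^3$ independently with probability $a^{-2}$. A set of $2a$ lines has at most $2a^2$ crossing points. The probability that at least $40a$ of them are selected is at most $\binom{2a^2}{40a}a^{-80a}\le a^{-40a}$. There are at most $(4a^{19})^{2a}$ such sets of lines. By a union bound and Chebyshev's inequality, there is a selection $X$ such that

- $q^3/(2a^2)\le|X|\le2q^3/a^2$, and
- any $2a$ lines have fewer than $40a$ crossing points in $X$.

For each $x\in X$ and each pair of directions, request the two corresponding lines through $x$. The number of requests is $N=\Theta(q^3)$, and $N\le q^3\le\delta+1$.

Capacity $m_1=a$ can go point by point, so we take $A_1=a|X|$. For a fixed pair of directions, the space splits into $q$ parallel planes with $2q$ relevant lines each. Capacity $m_2=2q$ can go plane by plane, so we take $A_2=a^2q^2$.

**Counting requests.** Fix an order and define $\theta$ as in the previous proof, with $\alpha=1$. Lemma 6.4 gives $s_1=O(\theta q^3/a^2)$ *small* segments with at most $2a$ lines each. It also gives $s_2=O(\theta a^2q)$ *large* segments with at most $4q$ lines each. Call a request *rich* if its point lies on at least three lines used by its large segment.

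Suppose a large segment uses $M_i$ lines of direction $i$. The Loomis–Whitney inequality [14] states that a finite subset of a threefold product has size at most the square root of the product of the sizes of its three two-coordinate projections. After a change of basis, it shows that at most $\sqrt{M_iM_jM_l}$ points lie on used lines of all three directions $i,j,l$. The number of rich requests in the segment is therefore at most
$$3\sum_{i<j<l}\sqrt{M_iM_jM_l}\le\tfrac12\Big(\sum_i\sqrt{M_i}\Big)^3\le4(aq)^{3/2}.$$

A request that is not rich is the only request at its point in its large segment. Overlay the two segmentations. Within one piece, such requests have distinct points, and these are crossing points in $X$ of the lines of one small segment. So each piece has fewer than $40a$ of them. Using $\sqrt q\ge a^{9/2}$, we obtain
$$N\le4s_2(aq)^{3/2}+40a(s_1+s_2)=O(\theta q^3/a).$$
Hence $\theta=\Omega(a)$, and Lemma 6.1 completes the proof. ∎

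## 7 Related Work

UDO [23] introduces the fixed delay and the ordering problem studied here. It proves that ordering a batch is NP-hard and compares against caching experimentally. It does not bound total reconfiguration cost relative to the best schedule.

Copy caches with deadlines are an instance of online service with delay. On $n$-point metrics, Azar et al. [2] give a randomized ratio of $O(k\log^5n)$. Gupta, Kumar, and Panigrahi [10] give a randomized ratio for time windows that is polylogarithmic in $n$ and the aspect ratio. Touitou [22] gives a deterministic ratio of $O(\log n)$ for one server. For paging with deadlines, the ratios $k+1$ and $O(\log k)$ are known [16, 17]. These results allow arbitrary windows, whereas Corollary 5.2 needs equal lengths and is tight up to a constant on every metric. Coester, Huang, and Mitzenmacher [6] reduce a different batched problem, clustering with movement costs, to $k$-server.

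Caching single documents under bounded reordering was studied by Feder et al. [8] and Albers [1]. The idea of passing to fixed batches at constant loss appears in that line of work. Ordering sets for a pool of known capacity is the tool switching problem of Tang and Denardo [21].

The goal of suiting all capacities at once comes from cache-oblivious algorithms [9]. Closest to our lower bounds, Bilardi and Peserico [3] exhibit computations for which every schedule is polynomially suboptimal on some memory hierarchy. The existence of a polynomial gap is thus their discovery. We identify its worst-case order for tasks without data dependencies, for which we know of no earlier tight bound.

Several of our tools are classical. Traversing a spanning tree is a standard tour heuristic [20], and rooted spanning forests are used for routing from known depots [19]. Lemma 4.2 adds that one traversal serves all sets of depots. The tracks in Lemma 4.3 follow the flow view of offline caching [5]. Irony, Toledo, and Tiskin [12] combine segment arguments with the Loomis–Whitney inequality for matrix multiplication.

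## 8 Conclusion

We determined how well delayed evaluations can be ordered without knowing the cache capacity. The loss is constant for database copies, $\Theta(\sqrt\delta)$ for equal-size indexes, and $\Theta(\delta)$ for arbitrary sizes. These are worst-case results, and we report no experiments. The best constants, and the exact exponent for a fixed number of indexes per configuration, remain open.
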